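# Conditionally optimal running times for weighted blocking problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bérczi, Bernáth, Király and Pap studied the problem of deleting a minimum weight edge set so that no $k$-fold structure of a given type survives. They observed that, for fixed $k$, brute force solves it in polynomial time for directed and undirected $k$-braids, rooted $k$-arborescences and $k$-arc-connectivity. We prove that brute force is optimal in all four cases under the Strong Exponential Time Hypothesis. For every fixed $k\ge2$, on graphs with $m$ edges, the problems can be solved in time $m^{k+o(1)}$ but not in time $O(m^{k-\varepsilon})$.

The same authors showed that undirected $k$-edge-connectivity can be blocked in polynomial time even if $k$ is part of the input. We consider this problem with parallel edges given by multiplicities, on graphs with $n$ nodes and $m$ listed edges. We show that the APSP Hypothesis rules out time $O(n^{2-\varepsilon})$, already for $m=O(n^{4/3})$, and we match this with a randomized $\tilde O(m+n^2)$ algorithm. In all results the input numbers are polynomially bounded integers.

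**Keywords:** minimum weight transversal, $k$-braid, $k$-arborescence, edge-connectivity, fine-grained complexity

## 1 Introduction

In a **weighted blocking problem** we are given a graph or digraph with edge weights, and we look for an edge set of minimum weight that meets every subgraph of a prescribed type. The subgraphs in this paper depend on a positive integer $k$. A **$k$-braid** from $s$ to $t$ is the union of $k$ edge-disjoint $s$–$t$ paths, directed or undirected according to the graph. An **$s$-rooted $k$-arborescence** is the union of $k$ arc-disjoint spanning arborescences with root $s$. We also block $k$-arc-connected and $k$-edge-connected spanning subgraphs.

Bérczi, Bernáth, Király and Pap [4] proved that blocking $k$-edge-connectivity is in P, and that the other four problems are NP-complete but polynomial for fixed $k$. We ask how much these polynomial algorithms can be accelerated.

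Our lower bounds rest on two standard assumptions, both understood for randomized algorithms. The **Strong Exponential Time Hypothesis** (SETH) says that for every $\varepsilon>0$ there is an $\ell$ such that $\ell$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. The **APSP Hypothesis** says that for no $\varepsilon>0$ can all-pairs shortest paths be computed in time $O(N^{3-\varepsilon})$ in $N$-node graphs with polynomially bounded integer lengths.

### 1.1 Related work

Blocking $k$-braids is equivalent to finding the $k-1$ **most vital links** of a flow network. For $k=2$, Baswana and Bhanja [3] solve it with $O(n)$ maximum flow computations. For every fixed $k$ one can enumerate the $k-1$ edges of the cut that are not deleted. This is the brute-force method of [4, 5].

The closest earlier lower bound that we know of is due to Drange, Fomin, Golovach and Sagunov [9]. They prove W[1]-hardness by a reduction from finding a clique of size $k-1$. For $k\ge3$ such a clique can be found in time $O(m^{(k-1)/2})$, so this reduction cannot give an exponent of $m$ above $(k-1)/2$. Lower bounds under SETH are known for single-source and all-pairs maximum flow [1, 12]. Like those reductions, ours connects large layers of nodes through a small layer of coordinates.

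Blocking $k$-edge-connectivity is the unit cost case of Zenklusen's **connectivity interdiction** [19]. The algorithm of [4] solves $m$ bicriteria minimum cut problems by the method of Armon and Zwick [2], and a randomized version runs in time $\tilde O(mn^3)$ [9]. Huang, Obscura Acosta and Yingchareonthawornchai [10] showed that an optimal cut is an approximately minimum cut for suitably truncated weights. Cong and Tian [8] sharpened this and obtained a list of $O(n^3)$ candidate cuts. Our algorithm starts from the truncation of [10] and from Karger's use of tree packings [11].

### 1.2 Our results

In each of the following problems the input contains a weight function $w$ on the edges and a positive integer $k$.

**Problem 1.** *In a graph with nodes $s,t$, delete edges of minimum total weight so that no $k$-braid from $s$ to $t$ remains.*

**Problem 2.** *Solve the same problem in a digraph.*

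**Problem 3.** *In a digraph with a node $s$, delete arcs of minimum total weight so that no $s$-rooted $k$-arborescence remains.*

**Problem 4.** *In a digraph, delete arcs of minimum total weight so that the rest is not $k$-arc-connected.*

**Problem 5.** *A graph is given by a list of $m$ **bundles**, where bundle $e$ consists of $\mu(e)$ parallel **copies** of weight $w(e)$ each. Delete copies of minimum total weight so that the rest is not $k$-edge-connected.*

Problems 1–3 are the cases $c\equiv0$ of Problems 3, 4 and 2 of [4], and Problem 4 is their Problem 13. For $\mu\equiv1$, Problem 5 is their Problem 11. In general it is the capacitated form of that problem: we pay $w(e)$ for each unit by which the capacity $\mu(e)$ is lowered, until some cut has capacity below $k$. Different bundles may be parallel.

| | Upper bound | Excluded for every $\varepsilon>0$ |
|---|---|---|
| Problems 1–4, fixed $k\ge2$ | $m^{k+o(1)}$ (brute force, Proposition 7) | $O(m^{k-\varepsilon})$, under SETH (Theorem 8) |
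| Problem 5, $k$ in the input | $\tilde O(m+n^2)$ (Theorem 13) | $O(n^{2-\varepsilon})$ even for $m=O(n^{4/3})$, under the APSP Hypothesis (Theorem 11) |

Table 1: Running times of randomized algorithms, for polynomially bounded integer data.

The lower bound for Problem 5 uses multiplicities. We do not claim it for $\mu\equiv1$.

### 1.3 Notation

Graphs may have parallel edges and have no isolated nodes. The node set is $V$, and $n=|V|$. Weights, multiplicities and $k$ are positive integers bounded by a polynomial in $m$. The symbol $\tilde O$ hides powers of $\log m$. We write $\delta(Z)$ for the set of edges, copies or arcs leaving $Z\subseteq V$. Throughout, $b=k-1$.

For a set $F$ of edges or copies, $\varphi_j(F)$ is the total weight of all but the $j$ heaviest elements of $F$. By the theorems of Menger and Edmonds (see [14]), the optimum of each of our problems is

$$\min_Z\ \varphi_b(\delta(Z)).\tag{1}$$

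Here $Z$ ranges over the sets with $s\in Z\subseteq V-t$ in Problems 1 and 2, over those with $s\in Z\ne V$ in Problem 3, and over all $\emptyset\ne Z\subsetneq V$ in Problems 4 and 5.

## 2 Blocking $k$-braids, $k$-arborescences and $k$-arc-connectivity

In the **$k$-Orthogonal Vectors** problem we are given $k$ lists, each of $N$ vectors from $\{0,1\}^d$. The task is to choose one vector from each list so that in every coordinate some chosen vector is 0.

**Theorem 6** (Williams [18], see also [16])**.** *Assume SETH, and fix $k\ge2$ and $\varepsilon>0$. Then $k$-Orthogonal Vectors cannot be solved in time $N^{k-\varepsilon}d^{O(1)}$.*

We first record what brute force achieves with current flow algorithms.

**Proposition 7.** *For fixed $k\ge2$, Problems 1–4 can be solved in time $m^{k+o(1)}$.*

*Proof.* Using augmenting paths, we check in time $O(m^2)$ whether the optimum is zero. If it is not, then every cut in (1) has at least $k$ edges. For each set $F$ of $b$ edges, take some $uv\in F$, delete $F$, and compute a minimum weight cut. The cut goes from $s$ to $t$ in Problems 1 and 2, from $s$ to $v$ in Problem 3 (we skip $F$ if $v=s$), and from $u$ to $v$ in Problem 4.

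Every cut found is a feasible solution. It is optimal when $F$ consists of the $b$ heaviest edges of a cut attaining (1). A minimum cut takes time $m^{1+o(1)}$ by [7]. □

**Theorem 8.** *Assume SETH, and fix $k\ge2$ and $\varepsilon>0$. Then none of Problems 1–4 can be solved in time $O(m^{k-\varepsilon})$.*

*Proof.* Let $A_1,\dots,A_b,\Gamma$ be the lists of an instance of $k$-Orthogonal Vectors. By repeating vectors we may assume that $N=2^L$. Vectors in different positions are regarded as distinct, and $A$ is the disjoint union of $A_1,\dots,A_b$.

The $b$ undeleted edges will select $b$ members of $A$, and the minimum cut computation will search $\Gamma$. Nothing in (1) forces the selected members to come from different lists, so this has to be built into the cut function.

We use the following notation.

- For $i\le b$, $\ell\le L$ and $v\in A_i$, let $\sigma_{i\ell}(v)$ be $1$ or $-1$ according to the $\ell$-th bit of the position of $v$ in its list. Let $\sigma_{i\ell}(v)=0$ for $v\in A-A_i$.
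- For a coordinate $j$ and a pattern $\pi\in\{0,1\}^b$, let $U_{j\pi}=\bigcup_i\{v\in A_i: v_j=\pi_i\}$.
- For $\gamma\in\Gamma$, let $O_\gamma$ be the set of pairs $(j,\pi)$ such that $\gamma_j=0$ or $\pi\neq(1,\dots,1)$.

Take 0–1 variables $x_v$, $p_{i\ell}$, $y_{j\pi}$, $z_\gamma$, and define

$$\begin{aligned}
\Phi_1&=\sum_{i,\ell}\Big[2p_{i\ell}\Big(\sum_{v\in A}(1+\sigma_{i\ell}(v))x_v-b\Big)-\sum_{v\in A}\sigma_{i\ell}(v)x_v\Big],\\
\Phi_2&=\sum_{j,\pi}y_{j\pi}\Big(2\sum_{v\in U_{j\pi}}x_v-2b+1\Big),\\
\Phi_3&=\sum_{\gamma\in\Gamma}z_\gamma\Big(\sum_{(j,\pi)\in O_\gamma}y_{j\pi}-d+1\Big).
\end{aligned}$$

Let $M=2^bdN+1$, $\Phi=M^2\Phi_1+M\Phi_2+\Phi_3$ and $\Phi_0=M^2bL+Md$.

**Claim 9.** *The instance has a solution if and only if some assignment with $\sum_vx_v=b$ satisfies $\Phi>\Phi_0$.*

*Proof.* Fix $x$ with $\sum_vx_v=b$, and suppose that it selects $t_i$ members of $A_i$. The $(i,\ell)$ term of $\Phi_1$ equals $(2p_{i\ell}-1)\sum_v\sigma_{i\ell}(v)x_v$. Hence

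$$\max_p\Phi_1=\sum_{i,\ell}\Big|\sum_v\sigma_{i\ell}(v)x_v\Big|\le\sum_iLt_i=bL.$$

Two positions in a list differ in some bit. Thus equality holds exactly when every $t_i$ is at most 1, that is, when every $t_i$ is 1. As $\Phi_2,\Phi_3\le M-1$, the inequality $\Phi>\Phi_0$ requires $\Phi_1=bL$.

Suppose then that one vector is selected from each $A_i$ and that $\Phi_1=bL$. For each $j$, the coefficient of $y_{j\pi}$ in $\Phi_2$ is $1$ if $\pi$ is the pattern of the selected vectors in coordinate $j$. Otherwise it is at most $-1$. So $\Phi_2\le d$, with equality only if $y$ is the indicator vector of these $d$ patterns. Again $\Phi>\Phi_0$ requires equality.

For this $y$, the coefficient of $z_\gamma$ is $1$ if $\gamma$ completes the selected vectors to a solution, and it is at most $0$ otherwise. The claim follows. •

All quadratic terms of $\Phi$ have non-negative coefficients, so $\Phi$ can be represented by cuts in the classical way [13]. Take nodes $s,t$ and one node for each variable. Identify a set $s\in Z\subseteq V-t$ with the assignment that is 1 exactly on $Z$. In $-2\Phi$, rewrite each term $-2a\xi\eta$ as $a(\xi-\eta)^2-a\xi-a\eta$, and add an edge $\xi\eta$ of weight $a$. Collect the linear terms. For a term $a\xi$, add an edge of weight $|a|$ from $\xi$ to $t$ if $a>0$, and from $\xi$ to $s$ if $a<0$. The resulting graph $G_0$ satisfies

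$$w(\delta_{G_0}(Z))=C-2\Phi(Z)$$

for a known constant $C$.

Let $W$ be one more than the total weight of $G_0$. For every $v\in A$, add two edges $sx_v$ of weight $W$ and one edge $x_vt$ of weight $3W$. Call this graph $G$. If $Z$ selects $r$ members of $A$, then $\delta_G(Z)$ contains $r$ edges of weight $3W$ and $2(|A|-r)$ edges of weight $W$. These are at least $b$ edges, and all other edges are lighter. Considering $r\le b$ and $r>b$ separately gives

$$\varphi_b(\delta_G(Z))=\big(2|A|-2b+|r-b|\big)W+w(\delta_{G_0}(Z)).$$

The last term lies in $[0,W)$, so the minimum is attained with $r=b$. By Claim 9, the optimum of Problem 1 is less than $(2|A|-2b)W+C-2\Phi_0$ if and only if the instance has a solution.

For Problem 2, replace each edge by two opposite arcs of the same weight. This does not change (1). For the other two problems we use the constructions of [4, Section 4.3], with new arcs that are each heavier than all old arcs together.

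For Problem 3, add $k$ parallel arcs from $t$ to every other node. For Problem 4, also add $k$ parallel arcs from every other node to $s$. No new arc leaves a set with $s\in Z\subseteq V-t$, while at least $k$ new arcs leave any other set admitted in (1). So the optimum stays the same.

All four instances have $O(N(d+\log N))$ edges and polynomially bounded weights, and they can be built in near-linear time. Theorem 6 completes the proof. □

## 3 Blocking $k$-edge-connectivity

### 3.1 A quadratic lower bound

In the **Negative Triangle** problem we are given $q\times q$ matrices $A,B,C$ with polynomially bounded integer entries. We have to decide whether $A(i,h)+B(j,h)+C(i,j)<0$ for some $i,j,h$.

**Theorem 10** (Vassilevska Williams and Williams [17])**.** *Under the APSP Hypothesis, Negative Triangle cannot be solved in time $O(q^{3-\varepsilon})$ for any $\varepsilon>0$.*

**Theorem 11.** *Assume the APSP Hypothesis, and fix $4/3\le\gamma<2$ and $\varepsilon>0$. Then Problem 5 cannot be solved in time $O(n^{2-\varepsilon})$ on instances with $m=\Theta(n^\gamma)$.*

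The triples $(i,j,h)$ will correspond to cuts of a cycle. Since cut functions are submodular, an arbitrary matrix $C$ can be encoded only together with a large term $-\lambda ij$. We cancel this term by using the fact that the total weight of the $a$ lightest copies is convex in $a$.

*Proof.* By padding and scaling, assume that $q=g^2$ and that all entries are even and at most $R$ in absolute value. Indices start at 0. Write $h=pg+r$ with $0\le p,r<g$. Let $\lambda=4R+4$ and $\langle a\rangle=a(a+1)/2$.

Arrange $n=2qg$ nodes on a cycle made of two $s$–$t$ paths $P$ and $P'$ of equal length. A **link** is a pair of consecutive nodes. Starting from $s$, label the links of $P$ lexicographically by the pairs $x=(i,p)$, and those of $P'$ by the pairs $y=(j,r)$.

Removing links $x$ and $y$ splits the cycle into two parts. Let $Z(x,y)$ be the part containing $s$. With this set we associate

$$h=pg+r,\qquad a=2qh+i+j.$$

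A copy in $\delta(Z(x,y))$ is **low** if its weight is at most $\lambda a+1$, and **high** otherwise. A function of $(x,y)$ is **separable** if it is a function of $x$ plus a function of $y$.

For $|z|\le\nu$, a **$(\nu,\ell,z)$-pack** consists of $\nu$ parallel copies with weights in $\{\ell-1,\ell,\ell+1\}$ and total weight $\nu\ell+z$. Two bundles suffice to form it. We add four groups of bundles.

1. Join $s$ and $t$ by one copy of each of the weights $\lambda,2\lambda,\dots,2q^2\lambda$.

2. Let $D(i,h)=A(i,h)-\lambda\langle2qh+i\rangle$ and $\nu=1+2\max|D|$. On link $(i,p)$, for each $r'=1,\dots,g-1$, put a pack with parameters
$$\big(\nu,\ \ 2q\lambda(pg+r'),\ \ D(i,pg+r')-D(i,pg+r'-1)\big).$$

3. Let $f(h)=2q\lambda\nu\sum_{r'=1}^{r}(pg+r')$ and
$$D'(j,h)=B(j,h)-\lambda\langle2qh+j\rangle+\lambda\langle2qh\rangle-f(h),$$
and let $\nu'=1+2\max|D'|$. On link $(j,r)$, for each $p'=1,\dots,g-1$, put a pack with parameters
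$$\big(\nu',\ \ 2q\lambda p'g,\ \ D'(j,p'g+r)-D'(j,(p'-1)g+r)\big).$$

4. For $1\le i',j'<q$, join the first node of link $(i',0)$ of $P$ to the first node of link $(j',0)$ of $P'$ by $\kappa(i',j')$ copies of weight 1. Here the positive integer $\kappa(i',j')$ is given by
$$2\kappa(i',j')=\lambda-C(i',j')+C(i'-1,j')+C(i',j'-1)-C(i'-1,j'-1).$$
To reach the required density, also add $\lceil n^\gamma\rceil$ bundles between $s$ and $t$, each a single copy of weight 1.

**Claim 12.** *The number of high copies in $\delta(Z(x,y))$ is separable. The weight of the low copies is $A(i,h)+B(j,h)+C(i,j)$ plus a separable function.*

*Proof.* Note that $2qh\le a\le2q(h+1)-2$. Hence the low copies are the first $a$ copies of group 1, the packs with $r'\le r$ on link $x$, the packs with $p'\le p$ on link $y$, and the copies of group 4 in the cut. The number of high copies is therefore

$$2q^2-a+\nu(g-1-r)+\nu'(g-1-p),$$

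which is separable.

The low copies of the first three groups weigh, respectively,

$$\begin{aligned}
&\lambda\langle a\rangle=\lambda ij+\lambda\langle2qh+i\rangle+\lambda\langle2qh+j\rangle-\lambda\langle2qh\rangle,\\
&f(h)+D(i,h)-D(i,pg),\\
&2q\lambda\nu'g\langle p\rangle+D'(j,h)-D'(j,r).
\end{aligned}$$

Up to a separable function, the sum of these is $\lambda ij+A(i,h)+B(j,h)$.

Bundle $(i',j')$ of group 4 is in the cut if and only if exactly one of $i'\le i$ and $j'\le j$ holds. Up to a separable function, this group thus contributes

$$-2\sum_{i'\le i,\ j'\le j}\kappa(i',j')=-\lambda ij+C(i,j)-C(i,0)-C(0,j)+C(0,0).$$

Adding the contributions proves the claim. •

Write the number of high copies as $\eta(x)+\eta'(y)$ with $\eta,\eta'\ge0$. Write the separable part of the low weight as $\alpha(x)+\alpha'(y)$. These four integer-valued functions can be tabulated from the formulas above in time $\tilde O(q^2)$. A star will denote the maximum of a function. Set

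$$\Lambda=\eta^*+\eta'^*+1,\qquad k=2\Lambda,\qquad \Lambda'=k+|\alpha^*+\alpha'^*|,\qquad\tau=\Lambda'+\alpha^*+\alpha'^*.$$

Let $W$ be an integer larger than both $\tau$ and $2q^2\lambda$. Complete the graph as follows.

- On link $x$ of $P$, put $\Lambda+\eta^*-\eta(x)$ copies of weight $W$ and $\alpha^*-\alpha(x)$ copies of weight 1.
- On link $y$ of $P'$, put $\eta'^*-\eta'(y)$ copies of weight $W$ and $\Lambda'+\alpha'^*-\alpha'(y)$ copies of weight 1.

Now every $\delta(Z(x,y))$ has exactly $2\Lambda-1=b$ high copies, so

$$\varphi_b(\delta(Z(x,y)))=\tau+A(i,h)+B(j,h)+C(i,j).$$

Every other cut contains two links of $P$ or two links of $P'$. In the first case it has at least $k$ copies of weight $W$, so its value is at least $W>\tau$. In the second case it has at least $2\Lambda'$ copies, so its value is at least $2\Lambda'-b>\tau$. Hence the optimum is below $\tau$ if and only if there is a negative triangle.

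The graph has $n=2q^{3/2}$ nodes and $O(q^2)+\lceil n^\gamma\rceil=\Theta(n^\gamma)$ bundles, and all numbers are polynomial in $q$. It is built in time $\tilde O(q^{3\gamma/2})$, where $3\gamma/2<3$. An $O(n^{2-\varepsilon})$ algorithm would solve it in time $O(q^{3-3\varepsilon/2})$, contrary to Theorem 10. □

### 3.2 A matching algorithm

**Theorem 13.** *Problem 5 can be solved with high probability in time $\tilde O(m+n^2)$.*

We need one known tool. If every cut of a capacitated graph has capacity at least $\lambda$, then by the theorem of Tutte and Nash-Williams it has a fractional packing of spanning trees of value $\lambda/2$ (see [14]). Chekuri and Quanrud [6] compute a $(1-\varepsilon)$-approximately maximum packing, in implicit form, in time $\tilde O(m/\varepsilon^2)$. Sampling a tree from it with $\varepsilon=1/9$ gives the following.

**Lemma 14.** *If every cut has capacity at least $\lambda$, then in time $\tilde O(m)$ we can sample a spanning tree that contains each edge $e$ with probability at most $9\,\mathrm{cap}(e)/(4\lambda)$.*

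For $z\in\mathbb Z_+^2$, call a set $F$ of copies **$z$-small** if $\varphi_{z_1}(F)\le z_2$. Subsets of $z$-small sets are $z$-small. The union of a $z$-small and a $z'$-small set is $(z+z')$-small. Following [10], give each copy the truncated weight

$$u_z(e)=\min\Big\{\frac1{z_1+1},\ \frac{w(e)}{z_2+1}\Big\}.$$

Splitting $F$ according to which term attains the minimum shows that

$$u_z(F)=\min\Big\{\frac{z'_1}{z_1+1}+\frac{z'_2}{z_2+1}\ :\ F\text{ is $z'$-small}\Big\}.\tag{2}$$

In particular, $u_z(F)<1$ implies that $F$ is $z$-small.

Fix an integer $\tau\ge0$, and let $\beta=(b,\tau)$ and $u=u_\beta$. A set $\emptyset\ne Z\subsetneq V$ is **good** if $\delta(Z)$ is $\beta$-small.

By a **tree** we now mean any tree on $V$, rooted at a fixed node. Its edges need not belong to the graph. For a tree edge $e$, let $Y(e)$ be the set of nodes below $e$. A set of tree edges **defines** the symmetric difference of the corresponding sets $Y(e)$. A set $S$ avoiding the root is defined by the tree edges that leave $S$.

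**Lemma 15.** *There is a randomized procedure, running in time $\tilde O(m+n^2)$ on an input tree $T$, with the following property. Suppose that $S$ is a good set and at most four edges of $T$ leave $S$. Then, with probability $1/\mathrm{polylog}(m)$, the procedure returns either a good set or a tree with fewer edges leaving $S$.*

*Proof of Theorem 13.* By (1) and binary search on $\tau$, it is enough to find a good set whenever one exists. Compute a minimum cut for $u$ in time $\tilde O(m)$ [11]. If its value is below 1, it is good.

Otherwise let $S$ be good, so that $u(\delta(S))<2$ by (2). By Lemma 14 and Markov's inequality, with probability at least $1/10$ we obtain a tree with at most four edges leaving $S$. At least one edge of every tree leaves $S$. Hence at most four successive applications of Lemma 15 find a good set with probability $1/\mathrm{polylog}(m)$. We repeat the process polylogarithmically many times. □

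*Proof of Lemma 15.* We may suppose that $S$ avoids the root. Let $K$ be the set of edges of $T$ leaving $S$. Call a tree **better** if fewer than $|K|$ of its edges leave $S$.

The procedure does not know $S$. To **guess** means to choose at random from polylogarithmically many options. Where the proof distinguishes cases, the procedure guesses the case. We **assume** an event only if its probability, conditioned on the earlier ones, is at least $1/\mathrm{polylog}(m)$. We do so a bounded number of times.

The plan is to show that, unless we obtain a better tree, all of $K$ can be guessed from at most two of its edges.

*Testing sets.* A set defined by at most four edges of $T$ is a union of $O(1)$ intervals in the preorder of $T$. Store each bundle in a three-dimensional range tree, using its two ends and its weight as coordinates. We can then find the number and the total weight of the copies of such a cut that are below any weight threshold. Binary search on the threshold gives $\varphi_b$. So after $\tilde O(m)$ preprocessing, each such set is tested in polylogarithmic time.

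We first test all sets defined by one or two edges. From now on, suppose that none of them is good.

*Segments.* The heavy path decomposition [15] partitions the edges of $T$ into downward **paths**, such that every route from the root uses $O(\log n)$ of them. The **level** of a path is the number of paths used on the route to its top node. Edges on different paths of the same level have disjoint sets $Y(e)$.

Halve each path recursively, down to single edges. All the subpaths arising in this way, including the whole paths, are called **segments**. The **territory** $T(J)$ of a segment $J$ consists of the edges of $J$ and of the subtrees hanging from its inner nodes. The **body** $V(J)$ consists of the inner nodes of $J$ and the nodes of these subtrees.

Territories form a laminar family, and each edge is in $O(\log^2n)$ of them. A non-empty body is connected in $T$, and every tree edge touching $V(J)$ belongs to $T(J)$. In particular, segments with disjoint territories have disjoint bodies.

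For $e\in K$, let $J_e$ be the largest segment through $e$ with $T(J_e)\cap K=\{e\}$. By laminarity, these territories are pairwise disjoint. Select every segment independently with probability $1/\log^2n$. Let $\mathcal J$ consist of the selected segments whose territories are maximal. Assume that $J_e\in\mathcal J$ for all $e\in K$.

*Marking.* Let $N$ be the set of copies that do not have both ends in the body of a single member of $\mathcal J$. For an edge $a$ of a segment $J\in\mathcal J$, let $L(a)$ be the set of copies in $\delta(Y(a))$ with both ends in $V(J)$.

For $e\in K$, the tree route between the ends of a copy in $L(e)$ meets $K$ only in $e$. Hence

$$L(e)\subseteq\delta(S),\qquad L(e)\cap\delta(Y(f))=\emptyset\quad\text{for } f\in K-e.\tag{3}$$

So the sets $L(e)$ for $e\in K$ and the set $C=\delta(S)\cap N$ are pairwise disjoint.

Fix a set of at most $b$ **spared** copies in $\delta(S)$ such that the other copies weigh at most $\tau$. For $F\subseteq\delta(S)$, let $\rho_1(F)$ be the number of spared copies in $F$, and let $\rho_2(F)$ be the weight of its other copies. Then $F$ is $\rho(F)$-small. The functions $\bar\rho_j=\rho_j/(\beta_j+1)$ are additive, and $\bar\rho_j(\delta(S))<1$ for $j=1,2$.

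Guess the largest $z_j\in\{0,1,2,4,8,\dots\}$ with $z_j\le\rho_j(C)/2$, for $j=1,2$. By (2), $u_z(C)\le8$. **Mark** an edge $a$ of a member of $\mathcal J$ if $L(a)$ is $\lfloor(\beta-z)/2\rfloor$-small. A bundle belongs to $L(a)$ for an interval of edges $a$ of one segment. So a sweep with a balanced search tree finds all marks in time $\tilde O(m)$.

If $e\in K$ is unmarked, then $2\rho_j(L(e))\ge\beta_j-z_j+1$ for some $j$. For this $j$,

$$\bar\rho_j(L(e))\ge\frac12-\frac{\bar\rho_j(C)}4>\frac14.\tag{4}$$

Next let $a$ and $a'$ be marked edges of the same member of $\mathcal J$, with $a$ above $a'$. Put $Z=Y(a)-Y(a')$. Then $\delta(Z)-N\subseteq L(a)\cup L(a')$, so $\delta(Z)-N$ is $(\beta-z)$-small. As $Z$ is not good, $\delta(Z)\cap N$ is not $z$-small. Thus

$$u_z(\delta(Z)\cap N)\ge1.\tag{5}$$

**Claim 16.** *In time $\tilde O(m)$ we find, with constant probability, either a better tree or a set $B$ that contains all marked edges of $K$ and has $O(\log n)$ edges on each member of $\mathcal J$.*

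*Proof.* It suffices to treat one marked $e\in K$, since we can take the union of the sets from four independent runs.

On each $J\in\mathcal J$ keep every 32nd marked edge, with a random offset. Let $A$ be the set of kept edges, and assume that $e\in A$. A **block** of $J$ is a set $Y(a)-Y(a')$, where $a$ and $a'$ are consecutive kept edges of $J$. Blocks are components of $T-A$.

A copy of $N$ with an end in a block of $J$ has its other end outside $V(J)$. By (5), the copies of $N$ leaving a block therefore have total $u_z$-weight at least 32. Let each block pick one of them, with probability proportional to $u_z$, and let $R$ be the set of picked copies. The probability that $R$ meets $\delta(S)$ is at most $2u_z(C)/32\le1/2$. Assume that it does not.

Form a graph $G'$ from $T$ as follows. Shrink each block to a node, shrink all remaining nodes to one node $o$, and identify the two ends of each copy in $R$. The kept edges of each $J$ form a closed walk through $o$ and the blocks of $J$.

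Consider a non-empty node set of $G'$ avoiding $o$. It contains a block, and through the copy picked by that block it also contains a block of another segment. Both closed walks cross its boundary at least twice. So $G'$ is 4-edge-connected. By Lemma 14 we can sample a spanning tree $F\subseteq A$ of $G'$ that avoids $e$ with probability at least $7/16$. Assume that it does.

Let $Q$ be the graph on $V$ with edge set $(T-A)\cup R\cup F$. In $Q$, every block is connected to some node outside all blocks. The **shortcut** of $J$ joins the upper end of its first kept edge to the lower end of its last kept edge. The shortcuts together with $T-A$ connect all nodes outside the blocks. So adding all shortcuts would make $Q$ connected.

We now connect $Q$ in rounds. In a round we scan $\mathcal J$, and for each $J$ we add to $Q$ one kept edge of $J$ that joins two components, if there is one. If $J$ adds nothing, then the ends of its shortcut are already connected. Hence a round that adds $h$ edges leaves at most $h+1$ components. Each round thus at least halves the number of components minus one, and there are $O(\log n)$ rounds.

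Let $B$ be the set of added edges. If $e\notin B$, then every spanning tree of the final graph $Q$ is better. •

Suppose that we have such a set $B$. For each $J\in\mathcal J$ meeting $B$, choose a random edge $\mathrm{rep}(J)\in J\cap B$. Assume that $\mathrm{rep}(J_e)=e$ for every marked $e\in K$.

Call a marked $e\in K$ **pendant** if $J_e$ is a whole path, and **tied** otherwise. If $e$ is tied, then $J_e$ is one half of a segment $J_e^+$, and $T(J_e^+)$ contains another edge of $K$. From any edge of $T(J_e^+)$ we can guess $J_e^+$, then $J_e$, and so obtain $e$.

**Claim 17.** *If for some tied $e$ all edges of $K\cap T(J_e^+)$ are tied, then in time $\tilde O(m)$ we find a better tree with constant probability.*

*Proof.* Choose such an $e$ with $T(J_e^+)$ minimal, and let $f\ne e$ be in $K\cap T(J_e^+)$. By laminarity, $T(J_f)\subsetneq T(J_e^+)$. The smallest territory properly containing $T(J_f)$ is $T(J_f^+)$, so $T(J_f^+)\subseteq T(J_e^+)$. Minimality gives $J_f^+=J_e^+$. Thus $J_e$ and $J_f$ are the two halves of $J_e^+$.

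Consider all segments whose upper half $J'$ and lower half $J''$ are in $\mathcal J$ and have representatives. These segments are edge-disjoint. For each of them, with probability $1/2$, replace $\mathrm{rep}(J')$ by an edge from its upper end to the lower end of $\mathrm{rep}(J'')$. The result is a tree.

With probability at least $1/8$, we do this for $J_e^+$ and for no other segment passing through an edge of $K$. Then no new edge leaves $S$, and one edge of $K$ has been removed. •

So we may suppose that every tied edge can be guessed from a pendant or an unmarked edge of $K$.

Let $A_\ell$ be the set of edges $\mathrm{rep}(J)$, where $J\in\mathcal J$ is a whole path of level $\ell$. The sets $Y(a)$ for $a\in A_\ell$ are pairwise disjoint.

**Claim 18.** *If $u(\delta(Y(e))-\delta(S))\ge1/16$ for some pendant $e$, then, given the level $\ell$ of $J_e$, in time $\tilde O(m)$ we find a better tree with constant probability.*

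*Proof.* Sample each bundle independently, with probability $1-\exp(-x)$ if its total $u$-weight is $x$. As $u(\delta(S))<2$, with constant probability the sample avoids $\delta(S)$ and meets $\delta(Y(e))$.

Let $A'$ be a uniformly random subset of $A_\ell$. Replace each $a\in A'$ by a sampled edge from $Y(a)$ to a node outside $\bigcup_{a'\in A'}Y(a')$, if there is one. The result is a tree, and $e$ is replaced with probability at least $1/4$. •

So we may suppose that every pendant $e$ satisfies

$$u(\delta(Y(e))-\delta(S))<1/16.\tag{6}$$

In particular, $u(\delta(Y(e)))<3$.

Say that pendant edges $e$ and $f$ **overlap** if $u(\delta(Y(e))\cap\delta(Y(f)))\ge1/16$. In that case $f$ can be guessed from $e$. Indeed, let every $a\in\bigcup_\ell A_\ell$ pick in advance a copy from $\delta(Y(a))$, with probability proportional to $u$. This takes time $\tilde O(m)$ in total. With probability at least $1/48$, the copy picked by $e$ has an end in $Y(f)$. This end and the level of $J_f$ determine $f$.

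Let $K_0$ consist of the unmarked edges of $K$ and a maximal set of pairwise non-overlapping pendant edges. From $K_0$ we can guess the other pendant edges, and then the tied ones.

**Claim 19.** $|K_0|\le2$.

*Proof.* For a pendant $e\in K_0$, let $M(e)$ consist of the copies of $\delta(Y(e))\cap\delta(S)$ that lie in $\delta(Y(f))$ for no other pendant $f\in K_0$. By (6) and the choice of $K_0$, we have $u(\delta(Y(e))-M(e))<1/4$. By (2), this set is $z'$-small for some $z'$ with $z'_j<(\beta_j+1)/4$ for both $j$.

Since $Y(e)$ is not good, $\rho_j(M(e))+z'_j\ge\beta_j+1$ for some $j$. For this $j$,

$$\bar\rho_j(M(e))>3/4.\tag{7}$$

Assign to each $e\in K_0$ an index $j\in\{1,2\}$ given by (4) or (7). By (3), the sets $L(e)$ and $M(e)$ involved are pairwise disjoint subsets of $\delta(S)$.

Suppose that two edges $e,f$ receive the same $j$. If one of them is pendant, then (4) and (7) give $\bar\rho_j(\delta(S))>1$. If both are unmarked, then (4) gives

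$$\bar\rho_j(\delta(S))\ge\bar\rho_j(L(e))+\bar\rho_j(L(f))+\bar\rho_j(C)\ge1.$$

Both conclusions contradict $\bar\rho_j(\delta(S))<1$. •

Finally, go through the $O(n^2)$ sets of one or two tree edges. Extend each of them to at most four edges by a random sequence of guesses of the two kinds described above, and test the set defined by the result. This takes polylogarithmic time per set. When we start from $K_0$, we obtain $K$, and hence the good set $S$, with probability $1/\mathrm{polylog}(m)$. □

Under the APSP Hypothesis, Theorems 11 and 13 determine the exponent of Problem 5 at every density from $m=n^{4/3}$ upwards. We leave sparser graphs open. In terms of $m$ alone, our results place the exponent between $3/2$ and $2$.
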